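# Oracle Inequalities for Spatial Super Learning under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract:** The oracle inequality that supports Super Learner in spatial prediction requires independent observations. We prove one that holds for every joint distribution and recovers the independent case with smaller constants. For squared error, we determine the worst-case remainder up to a universal factor for every error law with finite variances. For Gaussian errors and the usual splitting schemes, it is an explicit function of the covariance matrix. We also give an oracle inequality over the whole map for dependent sampling designs, with a leading constant that no method can improve for stratified or cluster samples.

**Keywords:** cross-validation, correlated errors, oracle inequality, sampling design, Super Learner

## 1 Introduction

Maps of pollution, soil properties and disease risk are built from measurements that are seldom independent. Neighboring sensors share calibration errors, and surveys spread or cluster their sites on purpose. The algorithms that produce these maps are nevertheless chosen and combined by cross-validation.

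Davies and van der Laan [1], extending [2, 3], justified this practice with an oracle inequality for independent, nonidentically distributed observations. They left two problems open: how dependence between training and validation data affects cross-validation, and what can be guaranteed under dependent sampling designs.

Several partial answers exist. Burman et al. [4] proposed buffers between training and validation sets, and Rabinowicz and Rosset [5] studied the bias that correlation causes. Oracle inequalities are available for mixing sequences [6], hold-out on Markov chains [7] and online ensembles [8]. For fields and graphs, Abélès et al. [9] and Young [10] obtained generalization bounds of square-root order under mixing conditions. Young [11] analyzed the accuracy of cross-validated risk estimates when labels are constant on independent blocks. For complex designs, Zhang and Lee [12] treat risk estimation and An et al. [13] treat cross-fitting. To our knowledge, no earlier result identifies the remainder for each given error law, or the optimal leading constant over the map under dependent designs.

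In this paper we address both problems. Theorem 1 removes independence from the inequality of [1], Theorem 2 gives a two-sided result for every error law, and Theorem 3 evaluates the remainder for Gaussian fields. Theorem 4 covers dependent designs. The first three results build on the idea, due to Russo and Zou [14], of measuring selection bias by the information in the selected index. We apply it one observation at a time, as do Bu et al. [15].

## 2 Problem formulation

We observe $O_1,\dots,O_n$, with values in a standard Borel space, at sites $s_1,\dots,s_n$. The joint law is arbitrary, and $P_i$ denotes the law of $O_i$. Given losses $L_i(\psi)$ and a target $\psi_0$, put $Z_i(\psi)=L_i(\psi)-L_i(\psi_0)$. We retain the two conditions on the loss from [1], with constants $M,M_2>0$.

**A1.** For all $i$ and $\psi$, $|Z_i(\psi)|\le M$ on the support of $P_i$.

**A2.** For all $i$ and $\psi$, $\operatorname{Var}_{P_i}Z_i(\psi)\le M_2\,P_iZ_i(\psi)$.

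We also consider the *regression model* $O_i=\psi_0(s_i)+\epsilon_i$ with squared error loss. There we assume only that the errors have mean zero and finite variances.

## 3 The Super Learner algorithm

A split $B=(T,V)$ consists of disjoint training and validation index sets, with $|V|=m$. It is drawn independently of the data. The two sets need not exhaust the sample, so buffers are allowed. For an array $a_{B,i}$, write

$$\langle a\rangle=\mathbb E_B\,\frac1m\sum_{i\in V}a_{B,i},$$

with the data held fixed.

A library consists of $K\ge2$ candidates $\hat\psi_{k,B}$, each an arbitrary measurable function of $O_T$. For Super Learner, the candidates are a grid of convex combinations of base learners. Their empirical and true cross-validated excess risks are

$$\hat d_n(k)=\langle Z_i(\hat\psi_{k,B})(O_i)\rangle,\qquad d_n(k)=\langle P_iZ_i(\hat\psi_{k,B})\rangle .$$

The selector $k_n$ minimizes the cross-validated risk, or equivalently $\hat d_n$. The oracle $\tilde k$ minimizes $d_n$. Put $R=\mathbb E\,d_n(k_n)$ and $R^*=\mathbb E\,d_n(\tilde k)$.

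### 3.1 Key theoretical results

For independent observations, the theorem of [1, Appendix A] reads

$$R\le(1+2\delta)R^*+4(1+\delta)^2\Big(\frac{M_2}{\delta}+\frac{2M}{3}\Big)\frac{1+\log K}{m}.\tag{1}$$

To handle dependence, we ask how far the law of one validation observation can be moved by revealing the training data and one of $K$ labels. Define

$$D(Q\|P)=\frac32\int\frac{(dQ-dP)^2}{dQ+2\,dP},\qquad 
\Gamma_K=\sup_\kappa\,\mathbb E\big\langle D\big(\mathcal L(O_i\mid O_T,\kappa)\,\|\,P_i\big)\big\rangle .$$

Here $\mathcal L$ denotes a conditional law, and $\kappa$ ranges over functions of the whole sample with values in $\{1,\dots,K\}$. The coefficient $\Gamma_K$ depends on neither the loss nor the learners.

**Theorem 1.** *Fix any joint law and any distribution of splits.*

*(i) Under A1 and A2, for every $\delta>0$,*

$$R\le(1+2\delta)R^*+\Big\{\frac{(1+\delta)^2M_2}{\delta}+2(1+\delta)M\Big\}\Gamma_K.\tag{2}$$

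*(ii) If the observations are independent, then $\Gamma_K\le(\log K)/m$.*

*(iii) Under A1 and A2, $\mathbb E\,\hat d_n(k_n)\ge-(M_2/2+4M/3)\Gamma_K$. Conversely, there is a loss with $M=M_2=4$ for which the infimum of $\mathbb E\,\hat d_n(k_n)$ over libraries is at most $-\Gamma_K$.*

Parts (i) and (ii) imply (1) with smaller constants. By (iii), $\Gamma_K$ is, up to constants, the largest expected amount by which the winner of cross-validation can appear to outperform the truth.

In the regression model we can characterize the remainder itself. Let

$$\Lambda_K=\sup_\kappa\,\mathbb E\big\langle\,\mathbb E[\epsilon_i\mid O_T,\kappa]^2\,\big\rangle .$$

**Theorem 2.** *In the regression model, for every error law and every distribution of splits,*

$$\big(1-K^{-1/2}\big)\sqrt{\Lambda_K}\;\le\;\sup\big(\sqrt R-\sqrt{R^*}\big)\;\le\;2\sqrt{\Lambda_K},$$

*where the supremum is over libraries of size $K$ with $R^*<\infty$. The lower bound holds even for libraries containing $\psi_0$. The constant 2 cannot be reduced in general.*

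**Asymptotic implications.** Theorem 1 gives $R/R^*\to1$ whenever $\Gamma_K=o(R^*)$ and $M,M_2$ are fixed. In the regression model, $\Lambda_K=o(R^*)$ suffices. Moreover, for any positive sequence $x_n$, the bound $\sqrt R\le\sqrt{R^*}+o(\sqrt{x_n})$ holds uniformly over libraries if and only if $\Lambda_K=o(x_n)$.

Both theorems are proved in Appendix A.

## 4 Cross-validation and spatial data

Let $\xi\sim N(0,\Sigma)$ in $\mathbb R^n$, with $\Sigma$ arbitrary, and let $r=\lfloor\log_2K\rfloor$. Define

$$\Delta=\mathbb E_B\frac{\operatorname{tr}(\Sigma_{VT}\Sigma_{TT}^{+}\Sigma_{TV})}{m},\qquad 
S_K=\mathbb E_B\frac1m\sum_{j=1}^{r}\lambda_j(\Sigma_{VV}).$$

The superscript $+$ denotes the pseudoinverse. Eigenvalues are in decreasing order, with $\lambda_j=0$ for $j>m$. The *leakage* $\Delta$ is the variance at validation sites that simple Kriging explains from training sites. The term $S_K$ measures dependence within the validation set.

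Call two splits *compatible* if the validation set of each lies in the training set of the other. Let $\chi$ be the least number of families of pairwise compatible splits that cover all splits in use. Then $\chi=1$ for hold-out, ordinary $v$-fold and leave-one-out validation. For cubic blocks in $\mathbb Z^d$ with buffers narrower than a block, $\chi\le2^d$.

**Theorem 3.** *(i) In the regression model with $\epsilon=\xi$,*

$$\max\Big\{\Delta,\ \frac{2}{\pi\chi}S_K\Big\}\le\Lambda_K\le\Delta+3S_K.$$

*(ii) Suppose $\Sigma_{ii}=1$ and $O_i=h_i(\xi_i,U_i)$, where the $h_i$ are measurable and $\xi,U_1,\dots,U_n$ are independent. Then $\Gamma_K\le3\Delta+6S_K$.*

For the usual schemes, the worst-case remainder is therefore of exact order $\Delta+S_K$ for every covariance matrix. Stationarity and mixing are not required, and the selector does not use $\Sigma$. Part (ii) extends the upper bound to spatial generalized linear mixed models and Gaussian copula fields, for any loss satisfying A1 and A2.

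Suppose, for example, that the eigenvalues of $\Sigma$ stay between two positive constants. Then

$$\Delta+S_K\asymp\Big\langle\sum_{j\in T}\Sigma_{ij}^2\Big\rangle+\min\Big\{1,\frac{\log K}{m}\Big\}.$$

For stationary correlated errors on a growing lattice cube, random folds keep the first term away from zero. If covariances decay like distance to the power $-\alpha$, with $\alpha>d$, a buffer of width $b$ reduces it to $O(b^{d-2\alpha})$. Under exponential decay, a buffer of order $\log m$ restores the rate $(\log K)/m$ with no further logarithmic factor.

The coefficient $\Gamma_K$ can also be bounded without Gaussian structure, using the coloring argument of Janson [16] (see also [9]). For distinct sites in $\mathbb Z^d$, let $\beta_i(b)$ be the expected total variation distance between $P_i$ and $\mathcal L(O_i\mid O_j:\|s_j-s_i\|_\infty\ge b)$.

**Proposition 1.** *If training and validation sites are at sup-norm distance at least $b\in\mathbb N$, then*

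$$\Gamma_K\le9\langle\beta_i(b)\rangle+\frac{9\,b^d\log K}{2m}.$$

The proofs are in Appendix B.

## 5 Dependent sampling designs

Like (1), the preceding results measure risk at the validation sites. We now measure it over a whole finite domain $\mathcal S$, including unsampled sites.

The responses $(y_s)_{s\in\mathcal S}$ are fixed and arbitrary. We observe them on a random set $X\subset\mathcal S$ whose law is known and does not depend on the responses. Put $\pi_s=\mathbb P(s\in X)>0$ and $n=\sum_s\pi_s$.

Predictions lie in an interval. The loss $L(u,y)$ is bounded and nonnegative, and $u\mapsto e^{-\eta L(u,y)}$ is concave for some $\eta>0$. Squared error on $[-1,1]$ qualifies with $\eta=1/8$. The *map risk* of a predictor is

$$\mathcal R(\hat\psi)=\frac1n\sum_s\pi_s\,\mathbb E\,L(\hat\psi(s),y_s).$$

For equal-probability designs this is the average over the domain.

Give the sites independent uniform times $\tau_s\in[0,1]$, and for any set $F$ let $F_t=\{x\in F:\tau_x<t\}$. Fix $p\in(0,1)$ and put $q=1-p$. Write $\hat\psi_k[F]$ for learner $k$ trained on $F$. Our benchmark is $\mathcal R_k=\mathcal R(\hat\psi_k[X_q])$, its map risk when each sampled site is withheld with probability $p$.

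Let $X^s$ have the law of $X\setminus\{s\}$ given $s\in X$. Call the design *$(a,c)$-local* if for every $s$ there is a coupling with

$$|X\setminus X^s|\le a,\qquad |X^s\setminus X|\le c.$$

Such couplings come from Poisson approximation [17]; see also Møller and O'Reilly [18].

Every negatively associated design of fixed size is $(1,0)$-local. Indeed, negative association makes $X^s$ stochastically smaller than $X$. Strassen's theorem [19] then gives a coupling with $X^s\subset X$, and the sizes differ by one. This covers simple random, stratified, conditional Poisson and Sampford sampling [20]. If such a design selects disjoint clusters of at most $g$ sites, coupling the clusters shows that the result is $(g,g-1)$-local.

Put $W^s=X\cap X^s$, and define

$$w_{s,t}(F)=(1-t)^c\,\frac{\mathbb P(W^s_t=F)}{\mathbb P(X^s_t=F)},$$

with value zero if the denominator vanishes. For a set $F$ together with its times, define the ensemble $\Phi(F)=\sum_k\alpha_k\hat\psi_k[F_q]$ by the convex weights

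$$\alpha_k\propto\exp\Big\{-\eta\sum_{x\in F\setminus F_q}w_{x,\tau_x}(F_{\tau_x})\,L\big(\hat\psi_k[F_q](x),y_x\big)\Big\}.$$

To predict at $s$:

1. Draw $W^s$ from its conditional law given $X$. This deletes at most $a$ observations.
2. Independently draw $t\in[q,1]$ with density $(c+1)(1-t)^c/p^{c+1}$.
3. Return $\tilde\psi(s)=\Phi(W^s_t)(s)$.

This adapts the progressive mixture rule [21] to the design. With one observation per stratum, step 1 deletes the observation in the stratum of $s$. Let $\mathcal R_k^\circ$ be the map risk of $s\mapsto\hat\psi_k[W^s_q](s)$, which is learner $k$ after the same deletion.

**Theorem 4.** *(i) For every $(a,c)$-local design, every field and every library,*

$$\mathcal R(\tilde\psi)\le\min_k\mathcal R_k^\circ+\frac{(c+1)\log K}{\eta\,n\,p^{c+1}},\qquad\text{and}\qquad\mathcal R_k^\circ\le p^{-a}\mathcal R_k .$$

*(ii) Take squared error and integers $g,N\ge1$ and $J\ge2$. There are a $(g,g-1)$-local equal-probability design with $n=Ng$ and a library of $2^J$ learners with the following property. For every prediction method, some field with values $\pm1$ gives $\mathcal R\ge1-1/J$ and $\min_k\mathcal R_k\le p^g$.*

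*(iii) For regular sampling with a random start, the conclusion of (ii) can hold with $\min_k\mathcal R_k=0$.*

For fixed-size negatively associated designs, (i) gives the rate $(\log K)/(np)$ of the independent theory over the entire map. The leading constant is one against $\mathcal R_k^\circ$ and $1/p$ against $\mathcal R_k$.

Letting $N\to\infty$ and then $J\to\infty$ in (ii) shows that no method with a vanishing remainder can replace $p^{-g}$ by a smaller constant. Part (iii) shows that some condition on the design is necessary. The proof is in Appendix C.

## 6 Conclusion/discussion

The oracle inequality for cross-validation extends to every joint law, and for squared error its worst-case remainder is determined up to a universal factor. Under Gaussian errors the remainder has two parts: leakage, which a buffer reduces, and the leading eigenvalues of the validation covariance, which a buffer leaves unchanged.

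Our bounds hold in expectation and, as in [1], compare fits on training subsets. The lower bounds in Theorems 1–3 concern the cross-validation selector with worst-case libraries, so particular learners may behave better. Theorem 4 uses a modified ensemble, and we do not claim that its couplings are cheap to compute for every design.

## APPENDIX A. Oracle Inequalities for Arbitrary Joint Laws

**Definitions.** Write KL for relative entropy, $I$ for mutual information and $H^2(Q,P)=\int(\sqrt{dQ}-\sqrt{dP})^2$. If $A_1,\dots,A_m,C$ are independent and $\kappa$ takes at most $K$ values, the chain rule gives

$$\sum_iI(A_i;C,\kappa)\le I(A_1,\dots,A_m;\kappa\mid C)\le\log K.\tag{3}$$

**Lemma 1.** *The divergence $D$ is convex in $Q$, and $D\le\min\{\mathrm{KL},\frac94,\frac94H^2\}$. If $\phi$ is bounded, $P\phi=0$ and $\phi\le A$ with $A>0$, then for every $z>0$,*

$$Q\phi\le\frac{P\phi^2}{2z}+\Big(z+\frac{2A}3\Big)D(Q\|P).\tag{4}$$

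*Proof.* The functions $3(t-1)^2/\{2(t+2)\}$ and $t\log t-t+1$ vanish at $t=1$, as do their first derivatives. Their second derivatives satisfy $0<27/(t+2)^3\le1/t$. This gives convexity and $D\le\mathrm{KL}$, a comparison due to Kemperman [22].

Let $\nu,\rho$ be densities of $Q,P$ with respect to $Q+P$. The other two bounds follow from

$$(\nu-\rho)^2\le(\nu+\rho/2)(\nu+2\rho),\qquad(\sqrt\nu+\sqrt\rho)^2\le\tfrac32(\nu+2\rho).$$

For real $y$, the arithmetic–geometric mean inequality gives

$$y(\nu-\rho)\le\frac{3(\nu-\rho)^2}{2(\nu+2\rho)}+\frac{y^2(\nu+2\rho)}6,$$

which rearranges to

$$\Big(y-\frac{y^2}6\Big)(\nu-\rho)\le\frac{3(\nu-\rho)^2}{2(\nu+2\rho)}+\frac{y^2\rho}2 .$$

Given $x<3/2$, choose $y<3$ with $y-y^2/6=x$. If $x\ge0$, then $(1-y/6)^2\ge(1-y/3)^2=1-2x/3$. If $x<0$, then $(1-y/6)^2\ge1$. Hence $y^2\le x^2/(1-2x_+/3)$.

Take $x=t\phi$ with $1/t=z+2A/3$ and integrate. This yields $tQ\phi\le D+t^2P\phi^2/(2tz)$, which is (4). ∎

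**Proof of Theorem 1.** Fix $\kappa$, a split and $i\in V$. Given $(O_T,\kappa)$, the function $Z=Z_i(\hat\psi_{\kappa,B})$ is fixed, and $O_i$ has law $Q=\mathcal L(O_i\mid O_T,\kappa)$. By A2, $P_iZ\ge0$. Thus $P_iZ-Z\le2M$ and $Z-P_iZ\le M$.

Apply (4) to the first of these functions with $\kappa=k_n$, and to the second with $\kappa=\tilde k$. Using A2 and averaging,

$$R-\mathbb E\,\hat d_n(k_n)\le\frac{M_2}{2z}R+\Big(z+\frac{4M}3\Big)\Gamma_K,\tag{5}$$

$$\mathbb E\,\hat d_n(\tilde k)-R^*\le\frac{M_2}{2z}R^*+\Big(z+\frac{2M}3\Big)\Gamma_K .$$

Add these inequalities, use $\hat d_n(k_n)\le\hat d_n(\tilde k)$, and set $z=M_2(1+\delta)/(2\delta)$. Then

$$\frac{R}{1+\delta}\le\frac{1+2\delta}{1+\delta}R^*+(2z+2M)\Gamma_K,$$

which proves (i). Part (ii) follows from $\mathbb E\,D(Q\|P_i)\le I(O_i;O_T,\kappa)$ and (3).

The first claim of (iii) is (5) with $z=M_2/2$. For the second, let $\psi=(u_1,\dots,u_n)$ consist of functions with values in $[-1/2,1]$, let $\psi_0=0$, and set

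$$L_i(\psi)=\operatorname{Var}_{P_i}(u_i)-2(u_i-P_iu_i).$$

Then A1 and A2 hold with $M=M_2=4$.

Given $\kappa$, let learner $k$ output $u_i=(\nu-\rho)/(\nu+2\rho)$. Here $\nu,\rho$ are jointly measurable densities of $Q=\mathcal L(O_i\mid O_T,\kappa=k)$ and $P_i$ with respect to their sum. We have $Qu_i-P_iu_i=\frac23D(Q\|P_i)$ and $P_iu_i^2\le\frac13D(Q\|P_i)$. Hence $QZ_i\le-D(Q\|P_i)$, and

$$\mathbb E\,\hat d_n(k_n)\le\mathbb E\,\hat d_n(\kappa)\le-\mathbb E\big\langle D(\mathcal L(O_i\mid O_T,\kappa)\|P_i)\big\rangle .$$

Optimizing over $\kappa$ proves the claim. ∎

**Proof of Theorem 2.** Write $a_k=\hat\psi_{k,B}(s_i)-\psi_0(s_i)$, so that

$$d_n(k)=\langle a_k^2\rangle,\qquad\hat d_n(k)=\langle a_k^2\rangle-2\langle a_k\epsilon\rangle .$$

Since $k_n$ minimizes $\langle(a_k-\epsilon)^2\rangle$, the triangle inequality gives $d_n(k_n)^{1/2}\le d_n(\tilde k)^{1/2}+2\langle\epsilon^2\rangle^{1/2}$. Thus $R<\infty$.

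For any $\kappa$, $a_\kappa$ is a function of $(O_T,\kappa)$. If $\mathbb E\,d_n(\kappa)<\infty$, conditioning and the Cauchy–Schwarz inequality give

$$|\mathbb E\,\hat d_n(\kappa)-\mathbb E\,d_n(\kappa)|\le2\sqrt{\Lambda_K\,\mathbb E\,d_n(\kappa)}.\tag{6}$$

Applying this to $k_n$ and $\tilde k$ yields $R-R^*\le2\sqrt{\Lambda_K}(\sqrt R+\sqrt{R^*})$, which is the upper bound.

For the lower bound we use the centroids of a quantizer. Fix $\kappa$ and put

$$c_k=\mathbb E[\epsilon_i\mid O_T,\kappa=k],\qquad\gamma_k=\mathbb E\big[1\{\kappa=k\}\langle c_k^2\rangle\big],\qquad\gamma=\sum_k\gamma_k .$$

Relabel so that $\gamma_K\le\gamma/K$. Choose the library with $a_k=c_k$ for $k<K$ and $a_K=0$, so that $R^*=0$. By (6),

$$R-2\sqrt{R\Lambda_K}\le\mathbb E\,\hat d_n(k_n)\le\mathbb E\,\hat d_n(\kappa)=-\sum_{k<K}\gamma_k\le-(1-1/K)\gamma .$$

Therefore $(\sqrt R-\sqrt{\Lambda_K})^2\le\Lambda_K-(1-1/K)\gamma$. Letting $\gamma$ approach its supremum $\Lambda_K$ proves the lower bound.

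Finally, suppose all errors equal a single variable $\epsilon$ and training sets are nonempty. Then $\Lambda_K=\mathbb E\epsilon^2$. The candidates $\psi_0$ and $\psi_0+t\epsilon$, with $0<t<2$, give $R^*=0$ and $R=t^2\Lambda_K$. Letting $t\uparrow2$ shows that the constant 2 is optimal. ∎

## APPENDIX B. Gaussian and Mixing Fields

We use the entropy form of the geometric Brascamp–Lieb inequality, from Carlen and Cordero-Erausquin [23].

**Lemma 2.** *Let $a_i$ be nonzero vectors in $\mathbb R^N$ with $\sum_ia_ia_i^\top\preceq\lambda\,\mathrm{Id}$. For a law $Q$ on $\mathbb R^N$, let $Q_i$ be its image under $x\mapsto a_i^\top x/\|a_i\|$. Then*

$$\sum_i\|a_i\|^2\,\mathrm{KL}(Q_i\|N(0,1))\le\lambda\,\mathrm{KL}(Q\|N(0,\mathrm{Id})).$$

The usual statement assumes equality in the matrix condition. This version follows by adding vectors to obtain equality and dropping their nonnegative terms.

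**Proof of Theorem 3.** Fix a split and write $\lambda_j=\lambda_j(\Sigma_{VV})$ and $\sigma=\sum_{j\le r}\lambda_j$. Decompose

$$\xi_V=\mu+\sum_j\sqrt{\lambda_j'}\,G_ju_j,\qquad\mu=\mathbb E[\xi_V\mid\xi_T].$$

Here $\lambda_1'\ge\lambda_2'\ge\cdots$ are the positive eigenvalues of the conditional covariance, and the $u_j$ are orthonormal eigenvectors. The $G_j$ are independent standard normal variables, independent of $\xi_T$. The conditional covariance is at most $\Sigma_{VV}$, so $\lambda_j'\le\lambda_j$. Note also that $\log K\le(r+1)\log2\le3r/2$.

*Upper bound in (i).* Put $b_j=\mathbb E\big(\mathbb E[G_j\mid\xi_T,\kappa]^2\big)\le1$. The mean of any law $Q$ has squared norm at most $2\,\mathrm{KL}(Q\|N(0,\mathrm{Id}))$. Hence $\sum_jb_j\le2I(G;\kappa\mid\xi_T)\le3r$. It follows that

$$\mathbb E\big\|\mathbb E[\xi_V\mid\xi_T,\kappa]\big\|^2=\mathbb E\|\mu\|^2+\sum_j\lambda_j'b_j\le\mathbb E\|\mu\|^2+\sum_{j\le3r}\lambda_j\le\mathbb E\|\mu\|^2+3\sigma .$$

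Divide by $m$ and average over splits.

*Lower bound in (i).* A constant $\kappa$ gives $\Lambda_K\ge\Delta$.

Next choose a compatible family $\mathcal C$ that contributes at least $S_K/\chi$ to $S_K$. For $B\in\mathcal C$, let $\zeta_B\in\{\pm1\}^r$ list the signs of the first $r$ principal components of $\xi_V$, using $+1$ for missing or degenerate components. Let $\kappa$ be the coordinatewise product of the $\zeta_B$. It takes at most $2^r\le K$ values. (Parity constructions are a known source of worst cases for cross-validation; see for example [24].)

For $B\in\mathcal C$, compatibility makes every other factor a function of $\xi_T$. Thus $(\xi_T,\kappa)$ determines $\zeta_B$. Jensen's inequality and the independence of the principal components give

$$\mathbb E\big\|\mathbb E[\xi_V\mid\xi_T,\kappa]\big\|^2\ge\mathbb E\big\|\mathbb E[\xi_V\mid\zeta_B]\big\|^2=\frac{2\sigma}{\pi}.$$

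Averaging proves the claim.

*Part (ii).* If $r\ge m$, then $S_K=1$ and $D\le9/4$ suffices. Assume $r<m$. Since $\operatorname{tr}\Sigma_{VV}=m$, we have $\sigma\ge r$.

Let $\mathcal G$ be generated by $\xi_T$, $U_T$ and $(G_j)_{j\le r}$. For $i\in V$ put

$$a_i=\big(\sqrt{\lambda_j'}\,u_j(i)\big)_{j>r},\qquad v_i=\|a_i\|^2=\operatorname{Var}(\xi_i\mid\mathcal G)\in[0,1].$$

Then

$$\sum_{i\in V}(1-v_i)\le\mathbb E\|\mu\|^2+\sigma,\qquad\sum_{i\in V}a_ia_i^\top\preceq\lambda_{r+1}\mathrm{Id}.$$

Set $I_i=I(\xi_i;\kappa\mid\mathcal G)$ and $J_i=I(U_i;\xi,U_T,\kappa)$. Apply Lemma 2 to the law of $(G_j)_{j>r}$ given $(\mathcal G,\kappa)$ and take expectations. This gives $\sum_iv_iI_i\le\lambda_{r+1}\log K$. By (3), $\sum_iJ_i\le\log K$.

Write $D_i=\mathbb E\,D(\mathcal L(O_i\mid O_T,\kappa)\|P_i)$. If $v_i>0$, data processing and the chain rule give

$$D_i\le I(\xi_i,U_i;\mathcal G,\kappa)\le\tfrac12\log(1/v_i)+I_i+J_i .$$

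Combine this bound, with weight $v_i$, and $D_i\le9/4$, with weight $1-v_i$. Since $v\log(1/v)\le1-v$,

$$D_i\le\tfrac{11}4(1-v_i)+v_iI_i+J_i .$$

This also holds when $v_i=0$. Summing over $i$ and using $r\lambda_{r+1}\le\sigma$ and $r\le\sigma$,

$$\sum_{i\in V}D_i\le\tfrac{11}4\big(\mathbb E\|\mu\|^2+\sigma\big)+\tfrac32r(\lambda_{r+1}+1)\le3\,\mathbb E\|\mu\|^2+6\sigma .$$

Divide by $m$ and average over splits. ∎

**Proof of Proposition 1.** Partition $V$ into at most $b^d$ classes according to $s_i$ modulo $b$. Let $\mathcal F_i$ be generated by $O_T$ and the observations preceding $i$ in its class. All their sites are at distance at least $b$ from $s_i$.

Put $P_i'=\mathcal L(O_i\mid\mathcal F_i)$ and $Q_i'=\mathcal L(O_i\mid\mathcal F_i,\kappa)$. We use convexity, Lemma 1, the triangle inequality for $H$ and the standard bounds $H^2\le\mathrm{KL}$ and $H^2\le2\,\mathrm{TV}$. With $D_i$ as above, they give

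$$D_i\le\tfrac92\,\mathbb E\big[H^2(Q_i',P_i')+H^2(P_i',P_i)\big]\le\tfrac92I(O_i;\kappa\mid\mathcal F_i)+9\beta_i(b).$$

By the chain rule, the information terms sum to at most $\log K$ within each class. ∎

## APPENDIX C. Oracle Inequality over the Whole Map

**Proof of Theorem 4.** *Part (i).* Condition on the coupled pair $(X,X^s)$. With probability at least $(1-t)^c$, no point of $X^s\setminus W^s$ has time below $t$. This event is independent of the times in $W^s$, and on it $X_t^s=W_t^s$. The same argument applies to $X\setminus W^s$. Thus for every $F$,

$$\mathbb P(X^s_t=F)\ge(1-t)^c\,\mathbb P(W^s_t=F),\qquad\mathbb P(X_q=F)\ge p^a\,\mathbb P(W^s_q=F).\tag{7}$$

The first inequality gives $0\le w_{s,t}\le1$. The second gives $\mathcal R_k^\circ\le p^{-a}\mathcal R_k$, because $L\ge0$.

Next we apply the exponential weights argument [25] to the actual sample. Put

$$e_k(s,F)=L(\Phi(F)(s),y_s)-L(\hat\psi_k[F_q](s),y_s).$$

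Visit the points $x\in X\setminus X_q$ in time order, and write $\omega_x=w_{x,\tau_x}(X_{\tau_x})$. Start each learner with mass $1/K$. At $x$, multiply the mass of learner $k$ by $\exp\{-\eta\omega_xL(\hat\psi_k[X_q](x),y_x)\}$.

Just before this update, the normalized masses are the weights of $\Phi(X_{\tau_x})$. The function $u\mapsto e^{-\eta\omega_xL(u,y_x)}$ is concave because $\omega_x\in[0,1]$. The total mass is therefore multiplied by at most $\exp\{-\eta\omega_xL(\Phi(X_{\tau_x})(x),y_x)\}$. The final total is at least the final mass of learner $k$, so

$$\sum_{x\in X\setminus X_q}w_{x,\tau_x}(X_{\tau_x})\,e_k(x,X_{\tau_x})\le\frac{\log K}\eta .$$

Take expectations, conditioning the term for $s$ on $s\in X$ and $\tau_s=t$:

$$\sum_s\pi_s\int_q^1\mathbb E\big[w_{s,t}(X^s_t)\,e_k(s,X^s_t)\big]\,dt\le\frac{\log K}\eta .$$

Given either $X_t^s=F$ or $W_t^s=F$, the times in $F$ are independent and uniform on $[0,t)$. By (7) and the definition of $w$, the integrand thus equals $(1-t)^c\,\mathbb E\,e_k(s,W_t^s)$. The left side is therefore

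$$\frac{np^{c+1}}{c+1}\big\{\mathcal R(\tilde\psi)-\mathcal R_k^\circ\big\},$$

which proves (i).

*Part (ii).* Take $N$ strata, each made of $J$ clusters of $g$ sites. Independently in each stratum $h$, sample one cluster $j_h$ uniformly. This design is $(g,g-1)$-local. For $z\in\{\pm1\}^N$ and $\theta\in\{\pm1\}^J$, let the field equal $z_h\theta_j$ on cluster $j$ of stratum $h$.

Index the learners by $k\in\{\pm1\}^J$. If learner $k$ sees the value $y$ in cluster $j'$ of a stratum, it predicts $yk_{j'}k_j$ on each cluster $j$ of that stratum. It predicts zero on strata without training data. Learner $\theta$ errs only where all $g$ sampled sites are withheld, so $\mathcal R_\theta=p^g$.

Now draw $z$ and $\theta$ uniformly and independently. Given $\theta$ and the sampled sites, the observed values $z_h\theta_{j_h}$ are independent fair signs. Hence the data are independent of $\theta$.

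The value on an unsampled cluster $j$ is the observed value in its stratum times $\theta_{j_h}\theta_j$. Given the data it is a fair sign, so any prediction there has expected squared error at least one. Unsampled clusters make up a fraction $1-1/J$ of the domain. Every method therefore has map risk at least $1-1/J$ for some $(z,\theta)$.

*Part (iii).* Take $g=1$, place the strata consecutively on a line, and sample the same uniformly chosen position in each. Let the field equal $\theta_j$ at position $j$ of every stratum, and let learner $k$ predict $k_j$ there. Then $\mathcal R_\theta=0$. For uniform $\theta$, every unsampled value is again a fair sign given the data, and the same lower bound follows. ∎
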